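# Moment-Constrained Projection Matching for Cryo-EM: Consistency and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection matching reconstructs a molecule by assigning one pose to every cryo-EM image and averaging. At high noise the poses are mostly wrong and the average inherits the template. Shahverdi, Ström and Andén asked how to combine this procedure with Kam's second-moment constraint. We show that the direct combination is inconsistent, and we construct one that is exactly consistent at every noise level for generic band-limited volumes with sufficiently many radial shells. Given Kam's matrices, the viewing distribution may be unknown and arbitrary, provided it contains more views than the band limit. The expected loss has no spurious local minima on the connected components containing the molecule. On those components, the infinite-data iteration converges to the molecule from almost every template. A frequency-marching version needs no template and attains the optimal sample complexity $\tau^6$ at noise level $\tau$. The main tool is a positivity theorem for the second-order response of the maximizer of a Gaussian field on $O(3)$.

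## 1. Introduction

*Single-particle cryo-electron microscopy* (cryo-EM) seeks a three-dimensional volume $X$ from noisy projections taken at unknown poses. We study the standard model

$$\xi_n=\Pi_{g_n}X+\tau\epsilon_n,\qquad n=1,\dots,N. \tag{1.1}$$

Here $\Pi_g$ rotates by $g$ and projects. The poses $g_n$ are drawn independently from an unknown distribution $\nu$, the $\epsilon_n$ are independent standard Gaussian images, and $\tau>0$ is known. The goal is to recover $X$ up to rotation and reflection. As in multireference alignment (MRA), methods differ in whether they assign poses to the images.

**Aligning methods.** Projection matching gives each image its best pose relative to a template, and then rebuilds the template. Barnett et al. [3] obtained an ab initio method from it by increasing the resolution gradually. Theory for such hard assignments has concentrated on their failures. Template estimation by alignment is generally inconsistent [6], and aligned pure noise reproduces features of the template [4, 5].

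**Non-aligning methods.** Expectation–maximization averages over poses. Its objective can have spurious local optima already in MRA [7]. Kileel et al. [8, §1.3] note that no global convergence guarantee is known for iterative refinement, and that a wrong pose prior can deform the result.

Kam [2] showed that, for uniform poses, the second moment determines $X$ up to one orthogonal matrix in each spherical-harmonic degree. These matrices have been sought using a homologous structure [9], two clean images [10], a second dataset [8], or third moments [11, 12]. Balanov et al. [13] recently proved constructive recovery from three moments for uniform poses.

Shahverdi, Ström and Andén [1] joined the two approaches for one-dimensional MRA. Their *moment-constrained alignment* (MCA) alternates between hard alignment and projection onto the signals with the correct power spectrum. They proved that the true signal is a critical point of the loss, conjectured that there are no spurious local minima, and left consistency open. They also asked for the correct way to combine alignment with Kam's constraint in cryo-EM.

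We answer this last question. The least-squares combination is inconsistent (Proposition 2.4). Our version first uses Kam's matrices to whiten the signal, weights the harmonic degrees, and adds Gaussian noise so that the total noise is white. It then aligns, averages and projects. At every noise level we prove the following.

1. The molecule is the unique global minimizer of the expected loss, up to $O(3)$. On the components of the constraint set that contain it, every other critical point has a direction of negative curvature (Theorem 3.5).
2. The empirical minimizer has error $O((1+\tau)^3/\sqrt N)$ and is stable under errors in Kam's matrices (Theorem 3.7).
3. The infinite-data iteration converges to the molecule from almost every template in those components (Theorem 4.1).
4. With no initial template, $L-1$ passes of hard alignment achieve the same error, where $L$ is the band limit (Theorem 4.2).

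The viewing distribution is never estimated, and preferred orientations cause no asymptotic bias.

These results require Kam's matrices, which can be estimated from uniformly oriented images, and at least $(L+1)(L+2)/2$ radial shells. The model has no translations or contrast transfer function, and we do not track the dependence of constants on $L$. We do not address the one-dimensional conjecture of [1] itself.

Some ingredients are familiar. Whitening before using cubic information is standard in tensor methods [16]. Marching in the harmonic degree appears in [11, 13, 17], and for an approximate likelihood on $SO(2)$ in [14]. Our proof that the molecule is critical adapts the symmetry argument of [1]. The main new ingredient is Theorem 3.3, which determines the sign with which a hard assignment responds to the cubic couplings that we use.

Section 2 introduces the model and the loss. Section 3 proves the positivity theorem and analyzes the loss. Section 4 treats the algorithms. Two proofs are deferred to the appendices.

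## 2. Preliminary Results

Fix $L\ge2$ and put $d_\ell=2\ell+1$. Let $\rho_\ell(g)\in O(d_\ell)$ represent the action of $g\in O(3)$ on the real spherical harmonics of degree $\ell$, indexed by $|m|\le\ell$. These representations are absolutely irreducible and pairwise inequivalent. Moreover,

$$\rho_1(O(3))=O(3),\qquad \rho_\ell(-I)=(-1)^\ell I,\qquad \det\rho_\ell(g)=(\det g)^\ell .$$

Norms and inner products are Frobenius unless stated otherwise. Tuples of matrices are multiplied blockwise.

We describe a volume by its Fourier transform on $R$ concentric spheres, taking the real part minus the imaginary part so that all coefficients are real. Thus $X=(X_0,\dots,X_L)$ with $X_\ell\in\mathbb R^{d_\ell\times R}$. By the Fourier slice theorem,

$$\Pi_gX=\sum_{\ell=0}^LS_\ell\,\rho_\ell(g)X_\ell\in\mathbb R^{(2L+1)\times R},$$

where $S_\ell$ restricts a harmonic to the equator. In orthonormal bases, $S_\ell[m,m']=n_{\ell m}\mathbf 1_{m=m'}$, and $n_{\ell m}\ne0$ exactly when $\ell-m$ is even. Allowing improper poses adds no new images. Define

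$$P_\ell=S_\ell^\top S_\ell,\qquad P_\ell^g=\rho_\ell(g)^\top P_\ell\,\rho_\ell(g).$$

**Assumption 2.1 (coverage).** There is $\gamma>0$ such that $\mathbb E_{g\sim\nu}P_\ell^g\succeq\gamma I$ for $2\le\ell\le L$.

This holds whenever the support of $\nu$ contains $L+1$ distinct viewing planes. Indeed, a nonzero homogeneous polynomial of degree at most $L$ cannot vanish on $L+1$ planes through the origin.

**Assumption 2.2 (Kam factors).** We are given matrices $A_\ell\in\mathbb R^{d_\ell\times R}$, $0\le \ell\le L$, with the following properties.

(a) $X_\ell=U_\ell^\star A_\ell+E_\ell$ for unknown $U_\ell^\star\in O(d_\ell)$, where $U_0^\star=1$ and $\|E\|\le\delta$.

(b) The rows of all $A_\ell$ with $\ell$ even are linearly independent, and so are those with $\ell$ odd.

For $\delta=0$, part (a) says that we know $X_0$ and Kam's matrices $X_\ell^\top X_\ell$. Part (b) then holds for generic $X$ when $R\ge(L+1)(L+2)/2$. A rank condition of this kind has been used for third-moment inversion; see [13, §1].

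**Remark 2.3.** For uniform poses, Schur orthogonality gives $\mathbb E\xi=S_0X_0$ and, for row $m$ of an image,

$$\mathbb E\,\xi[m]^\top\xi[m]=\sum_{\ell\ge|m|}\frac{n_{\ell m}^2}{d_\ell}X_\ell^\top X_\ell+\tau^2I .$$

This system is triangular. Solve its empirical version for $N'$ images and factor the best positive semidefinite approximations of rank $d_\ell$. Factorization is Lipschitz up to an orthogonal matrix [19, Lemma 5.4]. For fixed generic $X$ we therefore obtain $\delta=O_{\mathbb P}((1+\tau)^2/\sqrt{N'})$. If $\nu$ is uniform, half of the data can be used for this step. Otherwise the factors are side information, obtained for example from a uniform dataset as in [8].

The remaining unknown $U^\star=(U^\star_1,\dots,U^\star_L)$ lies on the *phase manifold*

$$\mathcal M=\prod_{\ell=1}^LO(d_\ell).$$

A point $U\in\mathcal M$ represents the volume $(A_0,U_1A_1,\dots,U_LA_L)$. Writing $\rho=(\rho_1,\dots,\rho_L)$, we measure errors by

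$$\operatorname{dist}(U,U^\star)=\min_{h\in O(3)}\|\rho(h)U-U^\star\|.$$

Unless stated otherwise, $c,C>0$ denote constants that depend only on $L$ and $\gamma$.

### 2.1. Least-Squares Matching

The literal analogue of MCA minimizes

$$\mathcal L^{\rm ls}(X')=\mathbb E\min_h\tfrac12\|\xi-\Pi_hX'\|^2$$

over the volumes $X'=(X_0,U_1X_1,\dots,U_LX_L)$ with $U\in\mathcal M$.

**Proposition 2.4.** There is a nonempty open set of volumes $X$ such that, for every $\nu$ and all sufficiently large $\tau$, the volume $X$ is not a minimizer of this problem.

*Proof.* Let $w(X')=\mathbb E\max_h\langle\epsilon,\Pi_hX'\rangle$. Expanding the square gives

$$\mathcal L^{\rm ls}(X')-\mathcal L^{\rm ls}(X)=\tau\,(w(X)-w(X'))+O(\|X\|^2).$$

Since $w$ is continuous, it suffices to find one $X$ and one $U$ with $w(X')>w(X)$.

Let $X$ consist of a single harmonic $u\mapsto u^\top Tu$ on one shell, where $T$ is symmetric and traceless. Then $\langle\epsilon,\Pi_hX\rangle=\langle G,hTh^\top\rangle$ for a nonzero centered Gaussian matrix $G$ that is symmetric and traceless. The maximum over $h$ is the inner product of the ordered eigenvalues. Since $G$ and $-G$ have the same law,

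$$w(X)=\mathbb E\lambda_{\max}(G)\,\bigl(\lambda_{\max}(T)-\lambda_{\min}(T)\bigr).$$

Matrices $T$ with spectra $(2,-1,-1)/\sqrt6$ and $(1,0,-1)/\sqrt2$ have equal norms, so they are related by some $U_2\in O(5)$. Their eigenvalue ranges are $\sqrt{3/2}<\sqrt2$. ∎

For cyclic shifts, fixing the power spectrum fixes the law of the correlations between template and noise. The proof shows that Kam's constraint does not. We now restore this property.

### 2.2. Whitening and Alignment

By Assumption 2.2(b), there are $A_\ell^\sharp\in\mathbb R^{R\times d_\ell}$ with $A_\ell A_\ell^\sharp=I$ and $A_jA_\ell^\sharp=0$ for $j\ne\ell$ of the same parity. We take them from the pseudoinverses of the two stacked matrices. Define

$$\mathbb V_K=\bigoplus_{\ell=1}^K\mathbb R^{d_\ell\times d_\ell},\qquad \mathcal D\xi=(S_\ell^\top\xi A_\ell^\sharp)_{\ell=1}^L\in\mathbb V_L,\qquad\kappa=\|\mathcal D\|_{\rm op}.$$

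Choose weights

$$a_\ell=s\eta^\ell,\qquad 0<s,\eta\le1,\qquad s\kappa\tau\le1 .$$

The noise in $(a_\ell(\mathcal D\xi)_\ell)_\ell$ has a known covariance $\mathcal C\preceq I$. Draw an independent $\zeta\sim\mathcal N(0,I-\mathcal C)$ and define the *whitened image*

$$Y=(a_\ell(\mathcal D\xi)_\ell)_{\ell=1}^L+\zeta .$$

Because $S_\ell^\top S_j=0$ when $j$ and $\ell$ have different parity,

$$Y_\ell=a_\ell\,\rho_\ell(g)\,(P_\ell^g+\Delta_\ell^g)\,U_\ell^\star+Z_\ell,\qquad\|\Delta^g\|\le C\kappa\delta. \tag{2.1}$$

Here $Z$ is standard Gaussian on $\mathbb V_L$ and independent of $g$, and $\Delta^g=\rho(g)^\top(\mathcal D\Pi_gE)U^{\star\top}$.

For $W\in\mathbb V_K$, with $\rho$ truncated to $K$ blocks, put

$$\Lambda(W)=\max_{h\in O(3)}\langle W,\rho(h)\rangle ,$$

and let $\hat h(W)$ be a maximizer. The convex function $\Lambda$ is differentiable almost everywhere. At such points $\nabla\Lambda=\rho(\hat h)$, so $\hat h$ is unique. For $W\neq0$, the function being maximized is nonzero and has Haar mean zero. By compactness, there is $c_0>0$ such that

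$$c_0\|W\|\le\Lambda(W)\le C_0\|W\|,\qquad C_0:=\|\rho(I)\|. \tag{2.2}$$

**Definition 2.5.** For $U\in\mathcal M$, the *aligning function* and the *loss* are

$$\sigma(U;Y)=\rho\bigl(\hat h(YU^\top)\bigr)^\top Y,\qquad \mathcal L_N(U)=\frac1{2N}\sum_{n=1}^N\|U-\sigma(U;Y_n)\|^2 .$$

Their infinite-data versions are $\bar\sigma(U)=\mathbb E\,\sigma(U;Y)$ and $\mathcal L(U)=\mathbb E\,\mathcal L_N(U)$.

Both losses are invariant under $U\mapsto\rho(h)U$. The pose assigned to an image maximizes

$$\langle\xi,\Pi_h\tilde X\rangle+\langle\zeta,\rho(h)U\rangle,\qquad \tilde X_0=0,\quad \tilde X_\ell=a_\ell U_\ell A_\ell^{\sharp\top}.$$

So the alignment step is cross-correlation with the projections of a reweighted template, with a random perturbation of the score.

We will repeatedly use the following inequality, valid for symmetric $B\succeq bI$ and orthogonal $V$:

$$\langle B,I-V\rangle=\tfrac12\operatorname{tr}\bigl[B(I-V)(I-V)^\top\bigr]\ge\tfrac b2\|I-V\|^2. \tag{2.3}$$

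## 3. Phase Recovery

We first use symmetry to show that $U^\star$ is critical. We then determine the sign of the leading nonconstant terms of the loss, and use it to control the whole landscape.

### 3.1. Properties of the Expected Loss Function

Fix $K\le L$ and let $Z$ be standard Gaussian on $\mathbb V_K$. For $W\in\mathbb V_K$ and any $\ell\ge1$, define

$$M(W)=\mathbb E\,\Lambda(W+Z),\qquad Q_\ell(W)=\mathbb E\,\rho_\ell\bigl(\hat h(W+Z)\bigr).$$

The loss involves $K=L$. Smaller $K$ will be needed in Section 4.2.

**Lemma 3.1.**

(i) $M$ and $Q_\ell$ are real analytic, and $\nabla_{W_\ell}M=Q_\ell$ for $\ell\le K$.

(ii) For all $g,g'\in O(3)$,
$$M(\rho(g)W\rho(g'))=M(W),\qquad Q_\ell(\rho(g)W\rho(g'))=\rho_\ell(g)Q_\ell(W)\rho_\ell(g').$$

(iii) If every $W_j$ is a multiple of $P_j$, then $Q_\ell(W)$ is diagonal.

(iv) For $n\ge0$, the derivative $D^nQ_\ell(0)$ vanishes on blocks of degrees $\ell_1,\dots,\ell_n$ unless $\ell_1+\dots+\ell_n-\ell\in\{0,2,4,\dots\}$.

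(v) For $\ell\le K$, we have $DQ_\ell(0)[W]=\lambda_\ell W_\ell$ with $\lambda_\ell>0$.

*Proof.* A Gaussian convolution of a function of at most linear growth extends to an entire function. Together with $\nabla\Lambda=\rho(\hat h)$, this gives (i).

Part (ii) follows from the invariance of the law of $Z$ and the identity $\hat h(\rho(g)W\rho(g'))=g\hat h(W)g'$.

Each $P_j$ commutes with the group $O(2)$ acting in the equatorial plane. By (ii), so does $Q_\ell(W)$ in the setting of (iii). The spans of the harmonics with indices $\pm m$ are inequivalent, absolutely irreducible representations of $O(2)$. Hence $Q_\ell(W)$ is scalar on each of them.

By (ii), the derivative in (iv) can be nonzero only if $\rho_\ell$ occurs in $\rho_{\ell_1}\otimes\dots\otimes\rho_{\ell_n}$. The Clebsch–Gordan rule and the action of $-I$ give the stated condition.

Schur's lemma for $O(3)\times O(3)$ gives the form in (v). For positivity, take a unit vector $W$ in block $\ell$ and let $Z'$ be the part of $Z$ orthogonal to $W$. By (2.2), the convex function $t\mapsto\Lambda(Z'+tW)$ is not affine, so its second derivative is a nonzero positive measure. The number $\lambda_\ell=D^2M(0)[W,W]$ is the expected integral of the Gaussian density against this measure. ∎

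**Proposition 3.2.** On $\mathcal M$ we have $\mathcal L(U)=\text{const}-F(U^\star U^\top)$, where

$$F(V)=\mathbb E_{g\sim\nu}\,M\Bigl(\bigl(a_\ell(P_\ell^g+\Delta_\ell^g)V_\ell\bigr)_{\ell=1}^L\Bigr).$$

If $\delta=0$, then $V=I$ is critical for $F$ on $\mathcal M$, for every $\nu$ and all real weights $a_\ell$.

*Proof.* Expanding the square gives $\mathcal L(U)=\text{const}-\mathbb E\Lambda(YU^\top)$. The formula follows from (2.1) and Lemma 3.1(ii), since $ZU^\top$ is standard Gaussian.

Let $\delta=0$ and let $\Omega$ have skew-symmetric blocks. The derivative of $F(e^{t\Omega})$ at $t=0$ is

$$\sum_\ell a_\ell\,\mathbb E_g\bigl\langle\rho_\ell(g)^\top P_\ell\, Q_\ell\bigl((a_jP_j)_j\bigr)\rho_\ell(g),\,\Omega_\ell\bigr\rangle .$$

The first matrix in each inner product is symmetric by Lemma 3.1(iii), so the sum vanishes. ∎

### 3.2. Low-SNR Regime: Aligning with Noise to Second Order

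By Lemma 3.1, the linear Taylor term of $M$ vanishes and the quadratic term is $\frac12\sum_\ell\lambda_\ell\|W_\ell\|^2$. This contributes only a constant to $F$. Information about $U^\star$ first appears in the cubic term.

Identify the harmonics of degree $\ell$ with the symmetric traceless tensors of order $\ell$ on $\mathbb R^3$. For $\ell=j+k$, such a tensor is also symmetric and traceless in its first $j$ indices and in its last $k$ indices. This inclusion is an isometry

$$J=J_{jk}:\mathbb R^{d_\ell}\to\mathbb R^{d_j}\otimes\mathbb R^{d_k},\qquad J\rho_\ell=(\rho_j\otimes\rho_k)J .$$

**Theorem 3.3.** Let $1\le j,k\le K$ and $\ell=j+k$. There is a constant $c_{jk}>0$, depending also on $K$, such that

$$D^2Q_\ell(0)[W_j,W_k']=c_{jk}\,J^\top(W_j\otimes W_k')J$$

for all $W_j$ in block $j$ and $W'_k$ in block $k$.

*Proof.* The representation $\rho_\ell$ occurs exactly once in $\rho_j\otimes\rho_k$. Lemma 3.1(ii) and Schur's lemma therefore give the formula with some real $c_{jk}$. We must prove that it is positive.

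*Step 1: softening the maximum.* For $\beta>0$, let $\mu_W$ be the probability measure on $O(3)$ with Haar density proportional to $\exp(\beta\langle W,\rho(h)\rangle)$. Write $\mu_W[f]$ for the mean of $f$, and set $Q_\ell^\beta(W)=\mathbb E\,\mu_{W+Z}[\rho_\ell]$.

This function has the same equivariance as $Q_\ell$. Its second derivative at zero thus has the same form, with a constant $c^\beta$. As $\beta\to\infty$, we have $\mu_W[\rho_\ell]\to\rho_\ell(\hat h(W))$ boundedly and almost everywhere. Putting the derivatives on the Gaussian density shows that $c^\beta\to c_{jk}$.

Write $\mu=\mu_Z$ and $\tilde f=f-\mu[f]$. Differentiating $\mu_{W+Z}$ twice and extending linearly gives, for every square matrix $H$ of size $d_jd_k$,

$$c^\beta J^\top HJ=\beta^2\,\mathbb E\,\mu\bigl[\langle H,\tilde\rho_j\otimes\tilde\rho_k\rangle\,\tilde\rho_\ell\bigr].$$

Take $H=JeJ^\top$ for a matrix unit $e$ of size $d_\ell$, pair both sides with $e$, and sum over $e$. We obtain

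$$d_\ell^2\,c^\beta=\beta^2\,\mathbb E\,\mu\bigl[\langle(\tilde\rho_j\otimes\tilde\rho_k)J,\;J\tilde\rho_\ell\rangle\bigr]. \tag{3.1}$$

*Step 2: a sum of determinants.* Let $v$ be an independent, uniformly rotated copy of $(1,\mathrm i,0)/\sqrt2$. Since $v^\top v=0$, the unit tensor $v^{\otimes\ell}$ is traceless. Schur's lemma gives $\mathbb E\,v^{\otimes\ell}(v^{\otimes\ell})^*=I/d_\ell$. Put

$$\phi(h)=(hv)^{\otimes j}\in\mathbb C^{d_j},\qquad\psi(h)=(hv)^{\otimes k}\in\mathbb C^{d_k}.$$

Then (3.1) becomes

$$d_\ell\,c^\beta=\beta^2\,\mathbb E\operatorname{Re}\mu\bigl[\langle\tilde\phi\otimes\tilde\psi,\widetilde{\phi\otimes\psi}\rangle\bigr].$$

Let $x=\mu[\phi]$, $y=\mu[\psi]$ and $z=\mu[\phi\otimes\psi]$. Because $|\phi|=|\psi|=1$,

$$\begin{aligned}
\operatorname{Re}\mu\bigl[\langle\tilde\phi\otimes\tilde\psi,\widetilde{\phi\otimes\psi}\rangle\bigr]
&=1-|x|^2-|y|^2-|z|^2+2\operatorname{Re}\langle x\otimes y,z\rangle\\
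&=(1-|x|^2)(1-|y|^2)-|z-x\otimes y|^2\\
&=\sum_{p,q}\Bigl(\mu\bigl[|\tilde\phi_p|^2\bigr]\,\mu\bigl[|\tilde\psi_q|^2\bigr]-\bigl|\mu[\tilde\phi_p\tilde\psi_q]\bigr|^2\Bigr).
\end{aligned}$$

Here coordinates are numbered from $1$. Every summand is nonnegative by Cauchy–Schwarz. Keep only $(p,q)=(1,2)$, and put $f_1=\phi_1$ and $f_2=\overline{\psi_2}$. Then

$$d_\ell\,c^\beta\ge\beta^2\,\mathbb E\det\bigl(\mu[\tilde f_p\overline{\tilde f_q}]\bigr)_{p,q=1}^2 . \tag{3.2}$$

*Step 3: a bound that survives as $\beta\to\infty$.* Fix $v$. The real and imaginary parts of $\sqrt2\,v^{\otimes j}$ are orthonormal, and likewise for $k$. The functions $f_1,f_2$ use different rows of $\rho_j,\rho_k$. Hence the real and imaginary parts of $\sqrt2f_1,\sqrt2f_2$ are the pairings of $\rho(h)$ with four orthonormal elements of $\mathbb V_K$, even when $j=k$. We can therefore write

$$\langle Z,\rho(h)\rangle=\langle Z',\rho(h)\rangle+\sqrt2\operatorname{Re}\bigl(t_1f_1(h)+t_2f_2(h)\bigr),$$

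where $t\in\mathbb C^2\cong\mathbb R^4$ is standard Gaussian and $Z'$ is an independent standard Gaussian on the orthogonal complement.

For fixed $Z'$, consider the smooth convex function

$$u(t)=\beta^{-1}\log\int e^{\beta\langle Z,\rho(h)\rangle}\,dh .$$

Its complex Hessian is $\partial_p\bar\partial_qu=\frac\beta2\mu[\tilde f_p\overline{\tilde f_q}]$. So the right side of (3.2) equals $4\,\mathbb E\det(\partial\bar\partial u)$.

We use the comparison principle of Bedford and Taylor [18, Theorem 4.1] in the following form. If $u,u_0$ are smooth and plurisubharmonic near a closed ball, and $u\ge u_0$ on its boundary, then inside the ball

$$\int_{\{u<u_0\}}\det(\partial\bar\partial u)\ge\int_{\{u<u_0\}}\det(\partial\bar\partial u_0).$$

Restrict to the event $\|Z'\|\le1/C_0$, whose probability is positive and independent of $v$ and $\beta$. Put $r=7/c_0$ and $u_0(t)=3+|t|^2/r^2$. For $|t|\le r$, the functions $h\mapsto\langle Z,\rho(h)\rangle$ are uniformly Lipschitz. Thus $\Lambda(Z)-1\le u\le\Lambda(Z)$ for all $\beta\ge\beta_0(K)$. By (2.2),

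$$c_0|t|-2\le u(t)\le1+C_0|t| .$$

It follows that $u>u_0$ on $|t|=r$, and that $u<u_0$ on $|t|\le1/C_0$. Convex functions are plurisubharmonic, so

$$\int_{|t|<r}\det(\partial\bar\partial u)\,dt\ge r^{-4}\operatorname{vol}\{|t|\le1/C_0\}.$$

The density of $t$ is bounded below on $|t|\le r$. Hence (3.2) bounds $c^\beta$ below by a positive constant for all $\beta\ge\beta_0$, and $c_{jk}>0$. ∎

This positivity is preserved by tomographic projection.

**Lemma 3.4.** For $\ell=j+k\le L$ with $j,k\ge1$, the matrix $T_{jk}=J^\top(P_j\otimes P_k)J$ is diagonal and satisfies $P_\ell T_{jk}\succeq cP_\ell$.

*Proof.* The matrix is positive semidefinite and commutes with the equatorial $O(2)$, so it is diagonal. It remains to show that $\ker T_{jk}\subseteq\ker P_\ell$.

If $T_{jk}f=0$, then $(S_j\otimes S_k)Jf=0$. This means that $\langle f,u^{\otimes j}\otimes w^{\otimes k}\rangle=0$ for all $u,w$ on the equator. Taking $u=w$ gives $S_\ell f=0$. ∎

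### 3.3. Critical Points

The orbit $\{\rho(h)U^\star:h\in O(3)\}$ meets two connected components of $\mathcal M$, one for each handedness. Their union is

$$\mathcal M^\star=\bigl\{U\in\mathcal M:\ \det(U_\ell^\star U_\ell^\top)=\det(U_1^\star U_1^\top)^\ell\ \text{ for all }\ell\bigr\}.$$

Any continuous function has a local minimum on every component of $\mathcal M$. A statement excluding spurious local minima can therefore only concern $\mathcal M^\star$.

**Theorem 3.5.** There is $\theta=\theta(L,\gamma)\in(0,1]$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold with $\delta=0$, and that $s,\eta\le\theta$. Then:

(i) For every $U\in\mathcal M$,
$$\mathcal L(U)-\mathcal L(U^\star)\ge c\,s^3\eta^{2L}\operatorname{dist}(U,U^\star)^2 .$$

(ii) At every critical point in $\mathcal M^\star$ outside the orbit of $U^\star$, the Hessian of $\mathcal L$ has a negative eigenvalue.

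The noise level enters only through the requirement $s\kappa\tau\le1$, so the theorem applies to every $\tau$.

By invariance, we may normalize $V=U^\star U^\top$ so that $V_1=I$. We then work on $\mathcal N=\prod_{\ell=2}^LO(d_\ell)$, where $\mathcal M^\star$ corresponds to $\prod_{\ell=2}^L SO(d_\ell)$. The proof rests on the following triangular expansion.

**Lemma 3.6.** Let $\delta=0$ and $s,\eta\le\theta\le1$. On $\mathcal N$,

$$F=\text{const}+s^3\sum_{\ell=2}^L\eta^{2\ell}f_\ell,$$

where $f_\ell$ depends only on $V_2,\dots,V_\ell$. Moreover,

$$\|f_\ell-\bar f_\ell\|_{C^2}\le C\theta,\qquad\bar f_\ell(V)=\langle B_\ell(V),V_\ell\rangle,$$

$$B_\ell(V)=\frac12\sum_{\substack{j+k=\ell\\ j,k\ge1}}c_{jk}\,\mathbb E_g\bigl[P_\ell^g\,J^\top(P_j^gV_j\otimes P_k^gV_k)J\bigr].$$

Both $f_\ell$ and $\bar f_\ell$ are critical at $I$. The matrix $B_\ell(I)$ is symmetric, and $B_\ell(I)\succeq bI$ for some $b=b(L,\gamma)>0$.

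*Proof.* Put $W_j=a_jP_j^gV_j$ and

$$F_\ell(V)=\mathbb E_g\bigl[M(W_1,\dots,W_\ell,0,\dots,0)-M(W_1,\dots,W_{\ell-1},0,\dots,0)\bigr].$$

Then $F=M(0)+\sum_{\ell\ge1} F_\ell$, and $F_1$ is constant on $\mathcal N$. Each $F_\ell$ is critical at $I$, by Proposition 3.2 with some weights set to zero.

Expand $M$ at zero through order $2L$. The Taylor terms that remain in $F_\ell$ are multiples of

$$D^nM(0)[W_{\ell_1},\dots,W_{\ell_n}],\qquad\max_i\ell_i=\ell .$$

Such a term carries the factor $s^n\eta^{\ell_1+\dots+\ell_n}$. By Lemma 3.1(i) and (iv), it vanishes unless $\sum_i\ell_i\ge2\ell$. We sort the contributions as follows.

- The quadratic term is $\frac12\lambda_\ell a_\ell^2\|P_\ell\|^2$, which is constant.
- The cubic terms with $\sum_i\ell_i=2\ell$ add up to $s^3\eta^{2\ell}\bar f_\ell$, by Theorem 3.3.
- All other Taylor terms are $O(\theta s^3\eta^{2\ell})$ in $C^2$.
- The remainder is $O((s\eta)^{2L+1})$ in $C^2$, because $V\mapsto W$ is linear with norm $O(s\eta)$. This is also $O(\theta s^3\eta^{2\ell})$.

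Define $f_\ell$ by subtracting the quadratic term from $F_\ell$ and dividing by $s^3\eta^{2\ell}$. This gives the $C^2$ estimate. Letting $s,\eta\to0$ shows that $\bar f_\ell$ is critical at $I$.

Finally, $B_\ell(I)=\frac12\sum c_{jk}\,\mathbb E_g[\rho_\ell(g)^\top P_\ell T_{jk}\rho_\ell(g)]$. The lower bound follows from Theorem 3.3, Lemma 3.4 and Assumption 2.1. ∎

*Proof of Theorem 3.5.* Write

$$e_\ell=\|V_\ell-I\|,\qquad e_{<\ell}^2=\sum_{j<\ell}e_j^2,\qquad e=\|V-I\|.$$

By Taylor's theorem and compactness, any $C^2$ function $r$ on $\mathcal N$ that is critical at $I$ satisfies

$$|r(V)-r(I)|\le C\|r\|_{C^2}\,e^2,\qquad\|\nabla r(V)\|\le C\|r\|_{C^2}\,e . \tag{3.3}$$

Only the blocks on which $r$ depends need to be counted in $e$.

(i) We decompose

$$\bar f_\ell(I)-\bar f_\ell(V)=\langle B_\ell(I),I-V_\ell\rangle+\langle B_\ell(I)-B_\ell(V),V_\ell-I\rangle+\operatorname{tr}\bigl(B_\ell(I)-B_\ell(V)\bigr).$$

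The first term is at least $be_\ell^2/2$ by (2.3). The second is $O(e_{<\ell}e_\ell)$. The third is $O(e_{<\ell}^2)$ by (3.3), because $\operatorname{tr}B_\ell$ is the restriction of $\bar f_\ell$ to $V_\ell=I$. Applying (3.3) also to $f_\ell-\bar f_\ell$, we get for small $\theta$

$$f_\ell(I)-f_\ell(V)\ge\tfrac b4e_\ell^2-Ce_{<\ell}^2 .$$

Summing with the weights $s^3\eta^{2\ell}$ gives

$$F(I)-F(V)\ge s^3\sum_{j=2}^L\eta^{2j}\bigl(\tfrac b4-CL\eta^2\bigr)e_j^2\ge\tfrac b8\,s^3\eta^{2L}e^2$$

for small $\theta$. Since $e\ge\operatorname{dist}(U,U^\star)$, this proves (i).

(ii) Call a point *stable* for a function if the gradient vanishes there and the Hessian is negative semidefinite. We must show that $I$ is the only stable point of $F$ on $\prod_\ell SO(d_\ell)$.

First consider $O\mapsto\langle B,O\rangle$ on $SO(d)$, for symmetric $B\succ0$. At a stable point, $\Sigma=BO$ is symmetric and $\operatorname{tr}(\Sigma\Omega^2)\le0$ for every skew-symmetric $\Omega$. Thus any two eigenvalues of $\Sigma$ have nonnegative sum, and at most one is negative. Since $\det\Sigma>0$, all are positive. Now $\Sigma^2=\Sigma\Sigma^\top=B^2$ forces $\Sigma=B$. So $O=I$ is the only stable point.

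Let $V$ be stable for $F$. With the other blocks fixed, $V_\ell$ is stable for

$$f_\ell+\sum_{k>\ell}\eta^{2(k-\ell)}f_k .$$

This function differs from $p_\ell:=\langle B_\ell(I),\cdot\,\rangle$ by $O(\theta+e_{<\ell})$ in $C^2$. The matrices $B_\ell(I)$ lie in the compact set $bI\preceq B\preceq CI$. By the preceding paragraph and compactness, $e_\ell$ tends to zero with $\theta+e_{<\ell}$. Induction on $\ell$ shows that $e\to0$ as $\theta\to0$, uniformly over stable points and over $\nu$ satisfying Assumption 2.1.

Near $I$, we have

$$\|\nabla p_\ell(V_\ell)\|=\tfrac12\|B_\ell(I)V_\ell-V_\ell^\top B_\ell(I)\|\ge ce_\ell .$$

On the other hand, criticality in block $\ell$ gives

$$\nabla p_\ell=\nabla_\ell(p_\ell-\bar f_\ell)+\nabla_\ell(\bar f_\ell-f_\ell)-\sum_{k>\ell}\eta^{2(k-\ell)}\nabla_\ell f_k .$$

The first term is $O(e_{<\ell})$, and the others are $O(\theta e)$ by (3.3). Hence $e_\ell\le C(e_{<\ell}+\theta e)$ for every $\ell$. Induction yields $e\le C\theta e$, so $e=0$ when $\theta$ is small. ∎

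### 3.4. Finite Data

From now on we take

$$s=\min\{\theta,\,1/(\kappa\tau)\}. \tag{3.4}$$

**Theorem 3.7.** Suppose that Assumptions 2.1 and 2.2 hold, and let $\eta=\theta$. For every $t\ge1$, with probability at least $1-1/t$, every minimizer $\hat U$ of $\mathcal L_N$ on $\mathcal M$ satisfies

$$\operatorname{dist}(\hat U,U^\star)\le C\Bigl(\kappa\delta+t\,\frac{(1+\kappa\tau)^3}{\sqrt N}\Bigr).$$

The proof is in Appendix A.

**Remark 3.8.** For uniform poses, Remark 2.3 and Theorem 3.7 recover a fixed generic volume from the images alone whenever $N/(1+\tau)^6\to\infty$. The exponent cannot be improved, even if Kam's matrices are known exactly. Indeed, all volumes on a phase manifold then give the same first two image moments, and the lower bounds of [11, 15] show that $o(\tau^6)$ images cannot distinguish them. The exponent is thus optimal in the worst case over $\nu$. For generic non-uniform $\nu$, two datasets can give a smaller exponent [8].

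## 4. Reconstruction Algorithms

For a square matrix $B$, let $\operatorname{proj}(B)$ be an orthogonal matrix maximizing $\langle B,\cdot\,\rangle$. It is a polar factor of $B$, computed from a singular value decomposition. For tuples we apply it blockwise. In this section we decrease $\theta(L,\gamma)$ if necessary.

### 4.1. Moment-Constrained Alignment

Alternating minimization over the poses and over $U$ gives the cryo-EM version of the iteration in [1]:

$$U\longleftarrow\operatorname{proj}\Bigl(\frac1N\sum_{n=1}^N\sigma(U;Y_n)\Bigr).$$

Its infinite-data version is $\mathcal T(U)=\operatorname{proj}(\bar\sigma(U))$.

**Theorem 4.1.** Under the hypotheses of Theorem 3.5, for Haar-almost every $U^{(0)}\in\mathcal M^\star$, the iterates $U^{(i+1)}=\mathcal T(U^{(i)})$ converge to $\rho(h)U^\star$ for some $h\in O(3)$.

The proof is in Appendix B.

Each $d_\ell$ is odd, so exactly one of the $2^{L-1}$ templates $(U_1,\pm U_2,\dots,\pm U_L)$ lies in $\mathcal M^\star$. For almost every $U\in\mathcal M$, one of the corresponding runs therefore converges to the molecule. By Theorem 3.5(i), it is the run with the smallest limiting loss. The next algorithm avoids this search and has a finite-sample guarantee.

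### 4.2. Frequency Marching

**Algorithm.** Whiten the images with $\eta=1$ and $s$ as in (3.4). Split them into $L-1$ batches of size $\lfloor N/(L-1)\rfloor$. Set $\hat U_1=I$. For $\ell=2,\dots,L$, take a new batch, put $K=\lceil\ell/2\rceil$, and do the following.

1. *Align* on the first $K$ degrees: $h_n=\hat h\bigl((Y_{n,j}\hat U_j^\top)_{j\le K}\bigr)$.
2. *Average* in degree $\ell$: let $\hat B_\ell$ be the batch mean of $\rho_\ell(h_n)^\top Y_{n,\ell}$.
3. *Match moments*: set $\hat U_\ell=\operatorname{proj}(\hat B_\ell)$.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, for every $\tau>0$ and $N\ge L$, the output satisfies

$$\mathbb E\operatorname{dist}(\hat U,U^\star)\le C\Bigl(\kappa\delta+\frac{(1+\kappa\tau)^3}{\sqrt N}\Bigr).$$

*Proof.* Transform the volume by an element of $O(3)$ so that $U_1^\star=I$, and translate $\nu$ accordingly. This changes neither the data nor the assumptions.

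Consider stage $\ell$ and condition on the earlier batches. Let $e=\max_{j<\ell}\|\hat U_j-U_j^\star\|$. Define $Q_\ell$ on $\mathbb V_K$, noting that $K<\ell$, and write $P=(P_j)_{j\le K}$. By (2.1), the noise block $Z_\ell$ is independent of the assigned pose. Lemma 3.1(ii) then gives

$$\mathbb E\hat B_\ell=s\,\mathbb E_g\bigl[Q_\ell(W)^\top(P_\ell^g+\Delta_\ell^g)\bigr]U_\ell^\star,\qquad W_j=s(P_j^g+\Delta_j^g)U_j^\star\hat U_j^\top .$$

We may assume $\kappa\delta\le1$, since $\mathcal M$ is bounded. By Lemma 3.1(iv), both $Q_\ell(0)$ and $DQ_\ell(0)$ vanish. So $Q_\ell=O(s^2)$ and $DQ_\ell=O(s)$ on a ball of radius $Cs$. It follows that

$$\bigl\|\mathbb E\hat B_\ell-BU_\ell^\star\bigr\|\le Cs^3(e+\kappa\delta),\qquad B:=s\,\mathbb E_g\bigl[\rho_\ell(g)^\top Q_\ell(sP)^\top P_\ell\,\rho_\ell(g)\bigr].$$

Since $2K\le\ell+1$, Lemma 3.1(iv) leaves only the pairs with $j+k=\ell$ in the quadratic term of $Q_\ell$. By Theorem 3.3,

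$$Q_\ell(sP)=\frac{s^2}2\sum_{\substack{j+k=\ell\\ 1\le j,k\le K}}c_{jk}T_{jk}+O(s^3).$$

The sum is nonempty. All matrices here, including the remainder, are diagonal by Lemmas 3.1(iii) and 3.4. For small $\theta$, Lemma 3.4 therefore gives $Q_\ell(sP)P_\ell\succeq cs^2P_\ell$. By Assumption 2.1, $B$ is symmetric and $B\succeq cs^3I$.

Optimality of $\hat U_\ell$ and (2.3) imply

$$cs^3\|\hat U_\ell-U_\ell^\star\|^2\le\langle BU_\ell^\star,U_\ell^\star-\hat U_\ell\rangle\le\|\hat B_\ell-BU_\ell^\star\|\,\|\hat U_\ell-U_\ell^\star\| .$$

The terms averaged in $\hat B_\ell$ are independent and have second moment at most $C$. Hence $\mathbb E\|\hat B_\ell-\mathbb E\hat B_\ell\|\le C/\sqrt N$. Conditionally on the earlier batches, we obtain

$$\mathbb E\|\hat U_\ell-U_\ell^\star\|\le C\bigl(e+\kappa\delta+s^{-3}N^{-1/2}\bigr).$$

Induction on $\ell$ and (3.4) complete the proof. ∎

The proof also explains why preferred orientations cause no bias. With exact factors and correct lower degrees, the expected aligned average is exactly $BU_\ell^\star$. Alignment errors and uneven viewing directions change $B$, but it remains symmetric positive definite. The moment-matching step removes any such factor.

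## 5. Conclusion and Outlook

Hard pose assignment can recover a molecule exactly at any noise level, provided that the moment constraint also fixes the law of the noise scores. Kam's constraint alone does not do this. After whitening and weighting, the resulting method is consistent for unknown viewing distributions, has no spurious local minima on $\mathcal M^\star$, and attains the optimal worst-case noise exponent.

The main remaining problem is to reduce the number of shells from order $L^2$ to order $L$, which third-moment inversion achieves for uniform poses in the model of [13]. It would also be useful to quantify $\theta(L,\gamma)$. Our choice (3.4) adds noise even to clean images, so the error bounds are not sharp as $\tau\to0$. We have not tested the algorithms numerically.

## Appendix A. Proof of Theorem 3.7

We may assume $\kappa\delta\le1$. Normalize $\hat V=U^\star\hat U^\top$ so that $\hat V_1=I$. Then $\hat V$ maximizes

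$$F_N(V)=\frac1N\sum_{n=1}^N\Lambda(Y_nU^{\star\top}V)$$

on $\mathcal N$, and $\mathbb EF_N=F$. Let $F^0$ denote $F$ with $\Delta^g$ replaced by zero. The proof of Theorem 3.5(i) gives $F^0(I)-F^0(V)\ge cs^3\|V-I\|^2$.

*Error in the Kam factors.* Put

$$M_3(W)=M(W)-M(0)-\tfrac12\sum_\ell\lambda_\ell\|W_\ell\|^2 .$$

On bounded sets, $\|DM_3(W)\|\le C\|W\|^2$ and $\|D^2M_3(W)\|\le C\|W\|$. The quadratic term of $M$ contributes a constant to $F$ even when $\Delta^g\ne0$. Up to a constant, $F-F^0$ therefore equals

$$\mathbb E_g\Bigl[M_3\bigl((a_\ell(P_\ell^g+\Delta_\ell^g)V_\ell)_\ell\bigr)-M_3\bigl((a_\ell P_\ell^gV_\ell)_\ell\bigr)\Bigr].$$

By the chain rule, this expression is Lipschitz with constant $Cs^3\kappa\delta$ on the convex hull of $\mathcal N$.

*Sampling error.* Let $\mathbb G(V)=(F_N-F)(V)-(F_N-F)(I)$. Each summand of $F_N$ is Lipschitz in $V$ with constant $C_0\|Y_n\|$, and $\mathbb E\|Y_n\|^2\le C$. The maximal inequality for finite-dimensional Lipschitz classes [20, Example 19.7 and Corollary 19.35] gives, for every $r>0$,

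$$\mathbb E\sup_{\|V-I\|\le r}|\mathbb G(V)|\le\frac{Cr}{\sqrt N}.$$

*Combining the bounds.* With $e=\|\hat V-I\|$, the inequality $F_N(\hat V)\ge F_N(I)$ yields

$$cs^3e^2\le Cs^3\kappa\delta\,e+\mathbb G(\hat V).$$

Put $r=C_1(\kappa\delta+ts^{-3}N^{-1/2})$. If $C_1$ is large and $e>r$, then $\mathbb G(\hat V)\ge cs^3e^2/2$. Apply Markov's inequality on each set $2^jr<\|V-I\|\le2^{j+1}r$. The probability that some maximizer has $e>r$ is at most

$$\sum_{j\ge0}\frac{C\,2^{j+1}r/\sqrt N}{cs^3\,4^jr^2/2}\le\frac{C'}{s^3r\sqrt N}\le\frac1t$$

for $C_1\ge C'$. Finally, (3.4) gives $s^{-3}\le C(1+\kappa\tau)^3$. ∎

## Appendix B. Proof of Theorem 4.1

Let $\Psi(U)=\mathbb E\Lambda(YU^\top)=\text{const}-\mathcal L(U)$. This function is real analytic on $\mathcal M$, by Proposition 3.2 and because $M$ is entire. By the definition of $\Lambda$,

$$\Psi(U')\ge\langle\bar\sigma(U),U'\rangle,\qquad\text{with equality at }U'=U. \tag{B.1}$$

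Put $\Sigma(U)=\bar\sigma(U)U^\top$. By dominated convergence, the derivative of $\Psi(e^{t\Omega}U)$ at $t=0$ is $\langle\Sigma(U),\Omega\rangle$. We may thus identify $\nabla\Psi(U)$ with the skew-symmetric part of $\Sigma(U)$.

*The map is close to the identity.* With $W_\ell=a_\ell P_\ell^gU_\ell^\star U_\ell^\top$, equivariance of $\hat h$ gives

$$\Sigma(U)=\mathbb E\bigl[\rho(\hat h(W+Z))^\top(W+Z)\bigr].$$

The expectation over $Z$ is smooth in $W$. At $W=0$, its $\ell$th block commutes with $\rho_\ell$ and is therefore scalar. Gaussian integration by parts and Lemma 3.1(v) show that its trace is $\lambda_\ell d_\ell^2$. Hence

$$\Sigma_\ell(U)=\lambda_\ell d_\ell I+O(s)\qquad\text{in }C^1(\mathcal M).$$

For small $\theta$, the polar decomposition $\Sigma=OH$ is smooth, with $cI\preceq H\preceq CI$ and $\|O-I\|_{C^1}\le Cs$. So $\mathcal T(U)=O(U)U$ preserves connected components and has an invertible differential everywhere.

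*Every trajectory converges.* By (B.1) and (2.3),

$$\Psi(\mathcal TU)-\Psi(U)\ge\langle H,I-O\rangle\ge c\|\mathcal TU-U\|^2 .$$

Also,

$$\|\nabla\Psi(U)\|=\tfrac12\|OH-HO^\top\|\le C\|\mathcal TU-U\| .$$

We now follow the argument of [21]. Let $\Psi_\infty$ be the limit of the nondecreasing sequence $\Psi(U^{(i)})$, and put $r_i=\Psi_\infty-\Psi(U^{(i)})$. If some $r_i$ vanishes, the iterates are eventually constant. Otherwise, the Łojasiewicz inequality on the compact analytic manifold $\mathcal M$ provides $\alpha\in(0,1]$ and $c'>0$ with $\|\nabla\Psi(U^{(i)})\|\ge c'r_i^{1-\alpha}$ for large $i$. With constants that may depend on $\Psi$ and $\Psi_\infty$, we obtain

$$\|U^{(i+1)}-U^{(i)}\|\le C'\,\frac{r_i-r_{i+1}}{r_i^{1-\alpha}}\le C''\bigl(r_i^\alpha-r_{i+1}^\alpha\bigr).$$

The steps are summable, so the iterates converge to a fixed point of $\mathcal T$. There $O=I$, so the limit is critical for $\Psi$.

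*Incorrect fixed points are unstable.* At a fixed point, let $\mathcal H$ be the Hessian of $\Psi$, acting on tuples of skew-symmetric matrices. Define the positive definite operator $\mathcal S\Omega=\frac12(\Omega H+H\Omega)$. Differentiate $\Sigma=OH$ along $e^{t\Omega}U$ and take skew-symmetric parts. This gives $\mathcal H\Omega=\mathcal S\dot O$, and hence

$$D\mathcal T=I+\mathcal S^{-1}\mathcal H .$$

If the fixed point lies in $\mathcal M^\star$ but outside the orbit of $U^\star$, then $\mathcal H$ has a positive eigenvalue by Theorem 3.5(ii). So does $\mathcal S^{-1}\mathcal H$, which is similar to $\mathcal S^{-1/2}\mathcal H\mathcal S^{-1/2}$. Thus $D\mathcal T$ has an eigenvalue greater than one.

For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [22, Theorem 2]. Almost every trajectory in $\mathcal M^\star$ therefore converges to a point of the orbit of $U^\star$. ∎
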